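# Minimax Optimality of Asynchronous Best Response in Time-Varying Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility design coordinates agents by letting each one maximize a local objective. Konda, Chandan, Grimsman and Marden showed that the best designs for short-term and long-term behavior can conflict sharply. We ask which design is right when the game keeps changing, and how it compares with centralized control. Agents revise on independent Poisson clocks. Action sets may change arbitrarily, and resource values may rise arbitrarily but decay at expected rate at most $1/k$. Performance is expected total welfare relative to the moving optimum. For every class of non-decreasing welfare rules, we prove that best response to a fixed local utility attains the best worst-case guarantee of any causal controller using the same clocks. For submodular rules of curvature at most $C$, the guarantee is
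$$(1-C)\frac{k}{k+1}+C\int_0^1 q^{1/k}e^{q-1}\,dq .$$
When action sets are fixed and values are exogenous, this remains optimal among all causal controllers for $k\le2$. It remains optimal among polynomial-time controllers for every $k$, unless $\mathrm{NP}=\mathrm{RP}$. In that setting, unrestricted computation does strictly better when $C=1$ and $k\ge3$.

**Index Terms:** Game theory, utility design, resource allocation, time-varying systems, minimax control.

## I. Introduction

A common way to control a team of sensors or vehicles is to give each member a local utility function and let it act selfishly [3]. The equilibria of the resulting games are well understood. The utility with the best price of anarchy solves a linear program [4], and it guarantees a fraction $1-C/e$ of the optimum for submodular welfare of curvature $C$ [5], [6].

Konda, Chandan, Grimsman and Marden [1], [2] point out that a volatile system may never reach equilibrium, and they study the first few rounds of play instead. They prove that no finite number of round-robin passes guarantees more than $1-C/2$. They also find that the design with the best equilibria can have one-round efficiency zero.

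The game in their analysis is static, which leaves two questions. In a game that keeps changing, some resources are always new and others old, so how should the two objectives be weighed? And how much is lost by insisting on best response, when a planner with memory and global information could schedule the agents' moves?

We answer both questions for agents that revise at Poisson times, with performance measured by expected welfare integrated over time. The parameter $k$ is the *lifetime* of the resources in rounds. Table I summarizes the comparison.

| Games | Competing controllers | Is designed best response minimax optimal? |
|---|---|---|
| Varying actions, any non-decreasing rules | all causal | Yes, for all $k$ |
| Fixed actions, curvature $\le C$ | all causal | Yes for $k\le2$; no for $k\ge3$, $C=1$ |
| Fixed actions, curvature $\le C$ | polynomial time | Yes for all $k$, unless $\mathrm{NP}=\mathrm{RP}$ |

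*Table I. Best response compared with centralized control.*

- Theorem 1 shows that utility design loses nothing against any causal controller when action sets may vary. The common value is given by a linear program, and it tends to the optimal price of anarchy as $k\to\infty$.
- Theorem 2 gives the value and an optimal design in closed form for submodular rules of bounded curvature.
- Theorem 3 treats fixed action sets, where planning ahead is possible. At curvature one, unlimited computation starts to improve the worst case at a lifetime between two and three rounds.
- Theorem 4 gives the exact efficiency of every non-increasing design for set covering. The two efficiencies traded off in [1] govern its limits $k\to0$ and $k\to\infty$.

The earlier comparisons of designed incentives with centralized algorithms in [5], [6], [8] concern static problems and rest on complexity assumptions. For changing games, the guarantees in [11]–[14] need a benchmark that changes rarely, or they pay for each change. Our benchmark may change at any rate. Submodular maximization with limited recourse [15], [16] differs in that the algorithm decides when changes occur.

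Several tools are borrowed. Combining a potential with a smoothness inequality goes back to [9], [10]. Our closed-form design is a weighted version of the potential of Filmus and Ward [17]. It can also be obtained by averaging, over an exponential deadline, the time-scaled objective that Ganz Rozenman, Kulik, Schwartz and Singh [18] use for static problems. Our hard games use the partition systems of Feige [7] and the gradual revelation of [19], [20]. The contribution here is the exact match between best response and arbitrary causal control, and the identification of a regime where it fails.

## II. Model

There are $n$ agents and a finite set $\mathcal R$ of resources. Resource $r$ has a *welfare rule* $w_r$ from a class $\mathcal W$. Each rule is non-decreasing on $\{0,1,\dots\}$, with $w(0)=0<w(1)$. A concave rule is called *submodular*, and its *curvature* is $1-\lim_j (w(j+1)-w(j))/w(1)$. Let $\mathcal W_C$ be the class of submodular rules of curvature at most $C$. The *set covering* rule is $w_{\rm sc}(j)=\min\{j,1\}$.

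At time $t\ge0$, resource $r$ has a value $v_r(t)\ge0$, and agent $i$ is offered an action set $\mathcal A_i(t)\subseteq2^{\mathcal R}$ containing $\varnothing$. Writing $|a|_r$ for the number of users of $r$ in a joint action $a$, set
$$W_t(a)=\sum_{r}v_r(t)\,w_r(|a|_r),\qquad \mathrm{OPT}_t=\max_{a\in\prod_i\mathcal A_i(t)}W_t(a).$$

Each agent has an independent Poisson clock of rate one, so one unit of time is one *round*. Agents start at $\varnothing$. When its clock rings, an agent takes an action currently on offer and holds it until its next ring.

The game may be random and may react to past play, but it cannot anticipate the clocks. Formally, the clocks are Poisson with respect to a filtration $(\mathcal F_t)$, and the action sets are predictable. The values are bounded, adapted and right-continuous with left limits, and they do not jump at rings. We assume $\mathbb E\int_0^\infty v_r\,dt<\infty$ for all $r$, and $\mathbb E\int_0^\infty\mathrm{OPT}_t\,dt>0$.

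**Definition 1 (Lifetime).** A game has lifetime $k\in(0,\infty)$ if
$$\mathbb E[v_r(t)\mid\mathcal F_s]\ge e^{-(t-s)/k}v_r(s)\qquad\text{for all } r \text{ and } s\le t .$$

The efficiency of a trajectory $a(t)$ is
$$\frac{\mathbb E\int_0^\infty W_t(a(t))\,dt}{\mathbb E\int_0^\infty \mathrm{OPT}_t\,dt}. \tag{1}$$

**Example 1 (Interrupted play).** Take a static game and let $v_r(t)=e^{-t/k}v_r$. Then (1) is the expected efficiency when play stops at an independent exponential time with mean $k$ rounds.

**Example 2 (Moving targets).** Targets appear at arbitrary times, and each disappears with hazard rate at most $1/k$. The groups of targets that a vehicle can begin to follow change arbitrarily. This game has lifetime $k$.

A *utility design* $\mathcal U$ assigns to each $w\in\mathcal W$ a rule $u:\{1,2,\dots\}\to\mathbb R_{\ge0}$. It induces the utilities
$$U_{i,t}(a)=\sum_{r\in a_i}v_r(t)\,u_r(|a|_r).$$

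**Algorithm 1 (Asynchronous walk).** When its clock rings at time $t$, agent $i$ takes any action in $\mathcal A_i(t)$ that maximizes $U_{i,t}(\cdot,a_{-i})$.

Let $\mathrm{Eff}(\mathcal W,\mathcal U;k)$ be the infimum of (1) for this walk, over all games of lifetime $k$ and all ways of breaking ties. Let $\mathrm{Eff}^*(\mathcal W;k)$ be its supremum over designs.

A *causal controller* instead selects the action of the ringing agent by an arbitrary rule. It may use the entire history, all current values and action sets, randomness and unlimited computation. Let $\mathrm{Eff}^{\rm c}(\mathcal W;k)$ be the supremum of the worst-case efficiencies of such controllers. Clearly $\mathrm{Eff}^*\le\mathrm{Eff}^{\rm c}$. A subscript $n$ restricts either quantity to games with $n$ agents.

## III. Main Results

For a welfare rule $w$, let $\rho_n(w;k)$ be the largest $\rho$ for which some $u\in\mathbb R^n_{\ge0}$ satisfies
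$$\rho\,w(x+z)\le w(x+y)-y\,u(x+y)+z\,u(x+y+1)-\frac1k\sum_{j=1}^{x+y}u(j) \tag{2}$$
for all integers $x,y,z\ge0$ with $x+y+z\le n$. Here $u(0)=u(n+1)=0$. Without the last term, this is the price-of-anarchy program of [4]. The last term is the sum that appears in the one-round program of [2].

**Theorem 1.** *For every class $\mathcal W$ of non-decreasing welfare rules, every $n$ and every $k\in(0,\infty)$,*
$$\mathrm{Eff}^*_n(\mathcal W;k)=\mathrm{Eff}^{\rm c}_n(\mathcal W;k)=\inf_{w\in\mathcal W}\rho_n(w;k).$$
*Optimal solutions of (2) form an optimal design. Also $\mathrm{Eff}^*(\mathcal W;k)=\mathrm{Eff}^{\rm c}(\mathcal W;k)$. As $k\to\infty$, $\rho_n(w;k)$ increases to the optimal $n$-agent price of anarchy for $w$.*

The equality holds because (2) is the Bellman inequality of an adversary who controls which agents are offered a single resource. The adversary's optimal policy bounds every controller, and the increments of its value function form an optimal utility rule.

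For the curvature classes the value is explicit. Put
$$\beta(k)=\int_0^1q^{1/k}e^{q-1}dq,\qquad \beta_C(k)=(1-C)\frac k{k+1}+C\beta(k).$$

**Theorem 2.** *For all $C\in[0,1]$ and $k\in(0,\infty)$,*
$$\mathrm{Eff}^*(\mathcal W_C;k)=\mathrm{Eff}^{\rm c}(\mathcal W_C;k)=\beta_C(k).$$
*With $g(j)=w(j)-(1-C)w(1)j$ and $B_{j,q}\sim\mathrm{Bin}(j,q)$, an optimal design is*
$$u(j)=\frac{(1-C)w(1)k}{k+1}+\int_0^1q^{1/k}e^{q-1}\,\mathbb E\big[g(B_{j-1,q}+1)-g(B_{j-1,q})\big]dq. \tag{3}$$

The guarantee increases strictly with $k$, tends to $1-C/e$, and holds for any number of agents. This is consistent with the barrier $1-C/2$ of [1], which concerns the final state of a round-robin walk.

The adversary in Theorem 1 withdraws actions in response to the clocks, and it leaves the controller no useful choice. We therefore test the conclusion in a setting much more favorable to planning.

**Definition 2.** A *fixed-action game* has action sets that are constant in time, and values that are independent of the clocks and of the controller's randomness.

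**Theorem 3.** *Consider fixed-action games of lifetime $k$ with rules in $\mathcal W_C$ and any number of agents. Design (3) guarantees $\beta_C(k)$, and the following hold.*

1. *If $k\le2$, no causal controller guarantees more than $\beta_C(k)$.*
2. *For every fixed $k$, no randomized polynomial-time controller guarantees more than $\beta_C(k)$, unless $\mathrm{NP}=\mathrm{RP}$.*
3. *If $C=1$ and $k\ge3$, some causal controller guarantees strictly more than $\beta(k)$.*

In part 2, action sets are listed explicitly, and each decision takes time polynomial in the size of the game and the number of rings so far.

A planner gains by keeping many agents on one plan, because their actions then fit together. It loses because that plan ignores resources that appeared after it was made. Part 1 shows that, in the worst case, the loss cancels the gain whenever $k\le2$.

*Remark.* We do not locate the transition exactly. The proof of part 3 applies whenever $1-\gamma>(1+\gamma-\gamma^2)\beta(k)$ with $\gamma=1/k$, which numerically is $k>2.54$.

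Finally, we return to the trade-off of [1].

**Theorem 4.** *Let $u\ge0$ be non-increasing with $u(1)=1$. For set covering, with action sets allowed to vary,*
$$\frac1{\mathrm{Eff}(w_{\rm sc},u;k)}=1+\sup_{j\ge1}\Big\{j\,u(j)-u(j+1)+\frac1k\sum_{i=1}^ju(i)\Big\}. \tag{4}$$
*Among these rules, the unique optimum is*
$$u_k(j)=\frac1{\beta(k)}\int_0^1q^{1/k}(1-q)^{j-1}e^{q-1}dq,$$
*and no rule is optimal for two different lifetimes.*

By [1], the price of anarchy of $u$ is $1/(1+A)$ with $A=\sup_j\{ju(j)-u(j+1)\}$. Its one-round efficiency is $1/(1+B)$ with $B=\sum_ju(j)$. Thus (4) gives
$$\max\{A,B/k\}\le \mathrm{Eff}(w_{\rm sc},u;k)^{-1}-1\le A+B/k .$$
The rule with the best price of anarchy has $B=\infty$ [1], so its guarantee is zero at every finite lifetime.

*Remark.* A controller that always assigns the ringing agent its part of a current optimum attains the value in Theorem 1 for all $k$ at once (Lemma 1). The local rules match it without computing an optimum, but they must be tuned to $k$.

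## IV. Illustrative Example

Consider set covering with two agents and one resource of value $e^{-t/k}$. The adversary always offers the resource to exactly one agent, and chooses a non-user when there is one. Suppose every offer is accepted. The number of users then moves on $\{0,1,2\}$ at rate one along each edge, and the efficiency is
$$\rho=\frac{k(2k+1)}{(k+1)(3k+1)}.$$
Substitution shows that $u(1)=\rho$ and $u(2)=\rho k/(2k+1)$ satisfy (2), so this design is optimal for two agents. As $k$ grows, $u(2)/u(1)$ moves from $0$, the best one-round choice, to $1/2$, the best equilibrium choice.

Table II lists the guarantees from Theorem 4 for an unrestricted number of agents. The common interest rule $u=(1,0,0,\dots)$ has efficiency $k/(2k+1)$.

| Design | $k=1$ | $k=2$ | $k=5$ | $k=10$ |
|---|---|---|---|---|
| Optimal rule $u_k$ | 0.368 | 0.462 | 0.549 | 0.587 |
| Common interest | 0.333 | 0.400 | 0.455 | 0.476 |
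| Best price of anarchy | 0 | 0 | 0 | 0 |

*Table II. Worst-case efficiency for set covering.*

## V. Conclusion

With Poisson revisions and varying action sets, memoryless best response to a designed utility is a minimax optimal controller. The lifetime of the resources determines how the design weighs transient against equilibrium performance. For the curvature classes with fixed action sets, optimality persists up to a lifetime of two rounds. Beyond that it can fail, but not through a polynomial-time controller unless $\mathrm{NP}=\mathrm{RP}$. The exact transition point and the case of non-Poisson clocks remain open.

## References

[1] R. Konda, R. Chandan, D. Grimsman, J. R. Marden, "Best response sequences and tradeoffs in submodular resource allocation games," arXiv:2406.17791, 2024.

[2] R. Konda, R. Chandan, D. Grimsman, J. R. Marden, "Optimal utility design of greedy algorithms in resource allocation games," arXiv:2204.10364.

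[3] J. R. Marden, A. Wierman, "Distributed welfare games," *Operations Research*, 2013.

[4] D. Paccagnan, R. Chandan, J. R. Marden, "Utility design for distributed resource allocation, Part I," *IEEE Trans. Automatic Control*, 2020; arXiv:1807.01333.

[5] R. Chandan, D. Paccagnan, J. R. Marden, "Tractable mechanisms for computing near-optimal utility functions," arXiv:2102.04542, 2021.

[6] M. Gairing, "Covering games: Approximation through non-cooperation," *WINE*, 2009.

[7] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[8] D. Paccagnan, M. Gairing, "In congestion games, taxes achieve optimal approximation," *EC*, 2021.

[9] M. Goemans, V. Mirrokni, A. Vetta, "Sink equilibria and convergence," *FOCS*, 2005.

[10] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *STOC*, 2009.

[11] T. Lykouris, V. Syrgkanis, É. Tardos, "Learning and efficiency in games with dynamic population," *SODA*, 2016.

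[12] L. Crippa, Y. Gur, B. Light, "Equilibria under dynamic benchmark consistency in non-stationary multi-agent systems," arXiv:2501.11897, 2025.

[13] Z. Xu, H. Zhou, V. Tzoumas, "Online submodular coordination with bounded tracking regret," arXiv:2209.12429, 2022.

[14] P. Sharma, A. Navsalkar, Z. Xu, V. Tzoumas, "Optimistic distributed submodular coordination with applications to multi-target tracking with multiple robots," arXiv:2610.19417, 2026.

[15] N. Buchbinder, J. Naor, D. Wajc, "Chasing submodular objectives, and submodular maximization via cutting planes," arXiv:2511.13605, 2025.

[16] S. Fu, Q. Zhang, D. Tao, "A sharp barrier of consistent submodular maximization," arXiv:2609.09986, 2026.

[17] Y. Filmus, J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM J. Computing*, 2014.

[18] A. Ganz Rozenman, A. Kulik, R. Schwartz, M. Singh, "A Poisson process for submodular maximization," arXiv:2605.03071, 2026.

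[19] M. Kapralov, I. Post, J. Vondrák, "Online submodular welfare maximization: Greedy is optimal," *SODA*, 2013; arXiv:1204.1025.

[20] R. Karp, U. Vazirani, V. Vazirani, "An optimal algorithm for on-line bipartite matching," *STOC*, 1990.

[21] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Computing*, 2011.

[22] M. Puterman, *Markov Decision Processes*, Wiley, 1994.

## Appendix

The proofs are arranged as follows.

- (A) Feasible solutions of (2) give guarantees for the walk.
- (B), (C) Theorems 1 and 2 are proved.
- (D) An integral inequality compares old plans with new ones.
- (E) The three parts of Theorem 3 are proved.
- (F) Theorem 4 is proved.

*Notation.* Write $\gamma=1/k$, $\beta=\beta(k)$, $[n]=\{1,\dots,n\}$, $\Phi(j)=\sum_{i\le j}u(i)$ and $p(s)=1-e^{-s}$. Substituting $q=e^{-s}$ and integrating by parts gives
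$$\int_0^\infty\gamma e^{-\gamma s}\Big[(1-C)p(s)+C\big(1-e^{-p(s)}\big)\Big]ds=\beta_C(k). \tag{5}$$
Our hard games for $\mathcal W_C$ use the *bent rule* $w(j)=(1-C)j+C\min\{j,1\}$.

### A. The potential bound

Let $o(t)$ be a predictable choice of an optimal joint action for the values just before $t$.

**Lemma 1.** *Suppose every pair $(w_r,u_r)$ satisfies (2) with a common $\rho$. Suppose each ringing agent $i$ takes an action with utility at least that of $o_i(t)$. Then the efficiency is at least $\rho$.*

*Proof.* Let $\Psi_t=\sum_rv_r(t)\Phi_r(|a(t)|_r)$. At a ring of agent $i$, the change in $\Psi$ equals the change in that agent's utility. It is therefore at least $U_{i,t}(o_i,a_{-i})-U_{i,t}(a)$.

For a resource $r$, let $x$ count its users in both $a$ and $o$, let $y$ count those in $a$ only, and let $z$ count those in $o$ only. By (2),
$$\sum_i\big[U_{i,t}(o_i,a_{-i})-U_{i,t}(a)\big]=\sum_rv_r\big[z\,u_r(x+y+1)-y\,u_r(x+y)\big]\ge\rho\,\mathrm{OPT}_t-W_t(a)+\gamma\Psi_t .$$
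Each clock has rate one. Hence the expected total change in $\Psi$ at rings in $[0,T]$ is at least the expected integral of the right side.

The remaining change is $\sum_r\int_0^T\Phi_r(|a(t-)|_r)\,dv_r(t)$. Since $e^{\gamma t}v_r(t)$ is a submartingale and $\Phi_r\ge0$, its expectation is at least $-\gamma\,\mathbb E\int_0^T\Psi_t\,dt$. As $\Psi_0=0$, we obtain
$$\mathbb E\int_0^TW_t(a(t))\,dt\ge\rho\,\mathbb E\int_0^T\mathrm{OPT}_t\,dt-\mathbb E\Psi_T .$$
The values are integrable, so $\liminf_T\mathbb E\Psi_T=0$. ∎

### B. Proof of Theorem 1

Lemma 1 gives $\mathrm{Eff}^*_n\ge\inf_w\rho_n(w;k)$. We show $\mathrm{Eff}^{\rm c}_n\le\rho_n(w;k)$ for each $w\in\mathcal W$.

Take one resource with rule $w$ and value $e^{-\gamma t}$. At time $t$, offer it to a set $Z_t$ of agents, and offer only $\varnothing$ to the others. Then $\mathrm{OPT}_t=e^{-\gamma t}w(|Z_t|)$. Let $S_t$ be the set of agents that were offered the resource at their latest ring. Under any controller the users form a subset of $S_t$, so the efficiency is at most
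$$\frac{\mathbb E\int_0^\infty e^{-\gamma t}w(|S_t|)\,dt}{\mathbb E\int_0^\infty e^{-\gamma t}w(|Z_t|)\,dt},\qquad S_0=\varnothing .$$
Let $\rho^*$ be the minimum of this ratio over the finitely many stationary policies $Z_t=Z(S_{t-})$ with positive denominator. Then $\mathrm{Eff}^{\rm c}_n\le\rho^*$.

Consider the Markov decision problem with state $S$, action $Z$, discount rate $\gamma$ and running cost $w(|S|)-\rho^*w(|Z|)$. A finite discounted problem has a deterministic stationary policy that is optimal among all history-dependent policies, and its value $V$ solves the Bellman equation [22]. Here that equation is
$$\gamma V(S)=\min_Z\Big\{w(|S|)-\rho^*w(|Z|)+\sum_{i\in Z\setminus S}[V(S+i)-V(S)]+\sum_{i\in S\setminus Z}[V(S-i)-V(S)]\Big\}.$$

The choice of $\rho^*$ gives $V(\varnothing)=0$. By symmetry, $V(S)=\Phi(|S|)$ for some function $\Phi$.

This function is non-decreasing. Indeed, let $S\subseteq S'$. Run the optimal policy from $S'$, and apply the same offers and clocks to the process started at $S$. Then $S_t\subseteq S'_t$ at all times, so $V(S)\le V(S')$.

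Put $u(j)=\Phi(j)-\Phi(j-1)\ge0$. With $x=|S\cap Z|$, $y=|S\setminus Z|$ and $z=|Z\setminus S|$, the Bellman equation says that $(\rho^*,u)$ satisfies (2). Thus $\rho^*\le\rho_n(w;k)$, as required.

*Unbounded $n$.* The constraint $(x,y,z)=(j,0,0)$ gives $\Phi(j)\le kw(j)$ for all $n\ge j$. A diagonal subsequence of optimal solutions therefore converges to one rule that satisfies every constraint with $\rho=\inf_n\rho_n(w;k)$. Lemma 1 now gives $\mathrm{Eff}^*=\mathrm{Eff}^{\rm c}$.

*The limit $k\to\infty$.* By [4, Theorems 2–4], after rescaling, the optimal price of anarchy $\rho_\infty$ is the value of (2) with the last term removed and $u\in\mathbb R^n$. Hence $\rho_n(w;k)\le\rho_\infty$. Also, $\rho_n(w;k)$ is non-decreasing in $k$, since the constraints relax.

In the limiting program we may replace $u$ by its positive part. A constraint with $u(x+y)\ge0$ only becomes weaker. One with $u(x+y)<0$ follows from the original constraint for $(x+y,0,z)$ and the monotonicity of $w$.

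So take an optimal $u\ge0$, and let $\lambda=(1+\gamma\max_{1\le j\le n}\Phi(j)/w(j))^{-1}$. Then $(\lambda\rho_\infty,\lambda u)$ satisfies (2), and $\lambda\to1$ as $k\to\infty$. ∎

### C. Proof of Theorem 2

*Guarantee.* The right side of (2) is linear in $(w,u)$, so we treat the two terms of (3) separately. For $w(j)=j$ and $u\equiv k/(k+1)$, it equals $(x+z)k/(k+1)$.

The function $g$ is concave and non-decreasing, with $g(0)=0$ and $g(1)=Cw(1)$. Set
$$\omega(q)=q^\gamma e^{q-1},\qquad F_j(q)=\mathbb Eg(B_{j,q}),\qquad d_j(q)=\mathbb E[g(B_{j-1,q}+1)-g(B_{j-1,q})].$$
Then $F_j-F_{j-1}=qd_j$, $F_j'=jd_j$ and $d_j\ge d_{j+1}$. For $u(j)=\int_0^1\omega d_j\,dq$, it follows that $\Phi(j)=\int_0^1\omega F_j\,dq/q$. Integrating $(\omega F_j)'$ over $[0,1]$ gives
$$g(j)=\gamma\Phi(j)+j\,u(j)+\int_0^1\omega F_j\,dq. \tag{6}$$
With $j=x+y$, the right side of (2) for $(g,u)$ therefore equals
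$$\int_0^1\omega\,[F_j+xd_j+zd_{j+1}]\,dq\ \ge\int_0^1\omega\,[F_j+(x+z)d_{j+1}]\,dq\ \ge\int_0^1\omega\,\mathbb Eg(B_{j,q}+x+z)\,dq\ \ge\beta\,g(x+z).$$

For $m=x+z$, the two parts add up to at least $\frac{k}{k+1}(1-C)w(1)m+\beta g(m)$. We have $\beta\le k/(k+1)$. Moreover, $g(m)\le Cw(1)m$ implies $g(m)\le Cw(m)$. The sum is thus at least $\beta_C(k)w(m)$, and Lemma 1 applies.

*Converse.* Fix $\eta\in(0,1/2)$ and $T=M\eta$. The resources are the vectors $\xi\in[n]^M$, each with the bent rule and value $n^{-M}e^{-\gamma t}$. During the $m$th interval of length $\eta$, offer agent $i$ the action $\{\xi:\xi_m=i\}$. Extend the last offer beyond $T$. Then $\mathrm{OPT}_t=e^{-\gamma t}$.

At time $t\le T$, let $x_m$ be the fraction of agents holding an action from interval $m$. The welfare is
$$e^{-\gamma t}\Big[(1-C)\sum_mx_m+C\Big(1-\prod_m(1-x_m)\Big)\Big].$$
With probability tending to one as $n\to\infty$, every $x_m\le2\eta$ and $\sum_mx_m\le p(t)+o(1)$. On this event the product is at least $\exp(-\sum_mx_m/(1-2\eta))$. Times after $T$ contribute at most $e^{-\gamma T}$ to the efficiency. Let $n\to\infty$, then $\eta\to0$ and $T\to\infty$, and apply (5). ∎

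*Remark.* This game does not react to play. The bound is unchanged if agents may also keep their current actions.

### D. An integral inequality

For $\theta\in(0,1]$, define
$$K(y)=\int_0^yz^{\gamma-1}e^{z-1}dz,\qquad H(\theta)=\int_0^1\frac{K(\theta q)}{1-(1-\theta)q}\,dq .$$
In the next subsection, $H(\theta)$ bounds the value of assigning an agent to a plan of age $\ln(1/\theta)$. The numerator accounts for the resources the plan knows about. The denominator accounts for coordination with its earlier followers.

**Lemma 2.** *If $\gamma\ge1/2$, then $H(\theta)\le H(1)$ for all $\theta\in(0,1]$.*

*Proof.* Let $\delta=1-\theta$. Expanding the exponential gives $H(\theta)=e^{-1}\sum_{m\ge0}c_mJ_{\gamma+m}$, where
$$c_m=\frac1{m!(\gamma+m)(\gamma+m+1)},\qquad J_\alpha=(\alpha+1)\int_0^1\frac{(\theta q)^\alpha}{1-\delta q}\,dq=\theta^\alpha\sum_{l\ge0}s_l\delta^l,$$
and $s_l=(\alpha+1)/(\alpha+1+l)$.

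At $\theta=1$, every $J_\alpha$ equals $1$. Since $1-\delta q\ge\theta$, we have $J_\alpha\le1$ whenever $\alpha\ge1$. This settles $\gamma\ge1$. For $\gamma\in[1/2,1]$, it leaves only the terms $m=0,1$.

Write $\theta^{-c}=\sum_lb_l\delta^l$, so that $b_l=c(c+1)\cdots(c+l-1)/l!$. Then
$$\frac{s_l}{s_{l-1}}\le\frac{b_l}{b_{l-1}}\iff(1-c)(\alpha+l+1)\le l. \tag{7}$$

First take $\alpha=\gamma+1\in[3/2,2]$ and $c=3/4$. Condition (7) holds for all $l\ge1$, so
$$J_{\gamma+1}\le\theta^{\alpha-3/4}\le\theta^{3/4}\le1-\tfrac34\delta .$$

Next take $\alpha=c=\gamma$. Condition (7) reads $1-\gamma^2\le\gamma l$ and holds for $l\ge2$. Also $s_2\le\frac87b_2$, because $\gamma(\gamma+3)\ge7/4$. As $b_l$ is non-increasing,
$$s_l\le\tfrac87b_l\le b_l+\tfrac17b_{l-1}\qquad(l\ge2).$$
For $l=1$ we have $s_1-b_1=(1-\gamma-\gamma^2)/(\gamma+2)\le1/10$. Hence $\sum_ls_l\delta^l\le(1+\delta/7)\theta^{-\gamma}$, that is, $J_\gamma\le1+\delta/7$.

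Finally, $c_1/c_0=\gamma/(\gamma+2)\ge1/5$. Therefore
$$c_0(J_\gamma-1)+c_1(J_{\gamma+1}-1)\le c_0\delta\Big(\frac17-\frac3{20}\Big)\le0 .\qquad∎$$

### E. Proof of Theorem 3

The guarantee of design (3) follows from Theorem 2.

#### 1) All causal controllers, $k\le2$

*The game.* Fix $\eta\in(0,1)$ and integers $M,n,L$. Let $T=M\eta$ and $t_m=(m-1)\eta$. Call the words in $\Pi=[L]^M$ *plans*.

A resource is a pair $(b,\xi)$, where $b$ is a nonempty word over $[L]$ of length at most $M$, and $\xi\in[n]^\Pi$. All resources have the bent rule. For each plan $\pi$, agent $i$ has the action
$$\{(b,\xi): b\text{ is a prefix of }\pi,\ \xi_\pi=i\}.$$

Draw $\pi^*\in\Pi$ uniformly. *Wave* $m$ consists of the resources whose word is the length-$m$ prefix of $\pi^*$. They have value zero before $t_m$. From then on they share the total value $e^{-\gamma(t-t_m)}$ equally. All other resources have value zero. This is a fixed-action game of lifetime $k$, and the $m$th letter of $\pi^*$ is revealed at time $t_m$.

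Each action contains either none of a wave or a fraction $1/n$ of it, and the actions of plan $\pi^*$ partition every wave. So the welfare from a wave never exceeds its total value, and
$$\int_0^\infty\mathrm{OPT}_t\,dt=M/\gamma .$$

*Two likely events.* Fix a controller. Suppose that at a ring $\tau$ it selects a plan whose longest common prefix with $\pi^*$ has length $d\ge1$. Put $\sigma(\tau)=t_d$. In all other cases put $\sigma(\tau)=-\infty$. The selected action meets wave $m$ exactly when $t_m\le\sigma(\tau)$. Consider these events.

- (a) Every ring $\tau\le T$ has $\sigma(\tau)\le\tau$.
- (b) For all $0\le s\le\tau\le t\le T$, at most $n(e^{-(t-\tau)}-e^{-(t-s)}+\eta e^{-T})$ agents have their latest ring, as of time $t$, in $[s,\tau]$.

A violation of (a) requires guessing the next unrevealed letter, so it has probability at most $nT/L$.

For (b), the fraction of agents with no ring in an interval is monotone in both endpoints. By the law of large numbers it converges pointwise to a continuous limit, and hence uniformly. So (b) fails with probability tending to zero as $n\to\infty$.

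Let $\epsilon$ be the probability that (a) or (b) fails.

*Coverage of a wave.* Assume (a) and (b), and fix $t_m\le t\le T$. Let $n_\pi$ be the number of agents holding plan $\pi$. The coordinates of a uniform $\xi$ are independent, so the uncovered fraction of wave $m$ is
$$\prod_\pi\Big(1-\frac{n_\pi}n\Big)=\prod_\pi\prod_{l=1}^{n_\pi}\frac{n-l}{n-l+1}\ge\exp\Big(-\sum_\pi\sum_{l=1}^{n_\pi}\frac1{n-l}\Big).$$
Here $\pi$ ranges over the plans that meet the wave.

Order the holders of $\pi$ by their latest rings, and let $\tau$ be that of the $l$th holder. Write
$$q=e^{-(t-\tau)},\qquad\theta=e^{-(\tau-\sigma(\tau))},\qquad D=1-(1-\theta)q\ge e^{-T}.$$
All holders of $\pi$ have the same value of $\sigma$. By (a), the first $l$ holders last rang in $[\sigma(\tau),\tau]$. By (b), $n-l\ge(1-\eta)nD$. The covered fraction is therefore at most $1-e^{-Y_m(t)}$, where
$$Y_m(t)=\frac1{(1-\eta)n}\sum_\tau\frac1D .$$
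This sum runs over the rings $\tau$ that are their agent's latest at time $t$ and satisfy $t_m\le\sigma(\tau)\le\tau$. We use the same definition of $Y_m$ when (a) or (b) fails.

Put $p=p(t-t_m)$. By concavity of $1-e^{-y}$, the expected covered fraction is at most
$$\epsilon+1-e^{-p}+e^{-p}\big(\mathbb EY_m(t)-p\big). \tag{8}$$
Under (a), only agents that have rung since $t_m$ meet the wave. So its expected mean load is at most $p+\epsilon$.

*Summing over waves.* Let $\varphi(s)=e^{-\gamma s-p(s)}$. The substitution $z=e^{-s}$ gives
$$\int_s^\infty\varphi=K(e^{-s}),\qquad\int_0^\infty\varphi\,p=H(1).$$
Since $|(\ln\varphi)'|\le1+\gamma$, every ring counted above satisfies
$$\sum_{t_m\le\sigma(\tau)}\varphi(t-t_m)\le\frac{e^{(1+\gamma)\eta}}{\eta}K(\theta q).$$

Given $\pi^*$ and the history through a ring $\tau$, that ring is still its agent's latest at time $t$ with probability $q$. Also $q\,dt=-dq$. The expected contribution of the ring to
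$$\sum_m\int_{t_m}^T\varphi(t-t_m)Y_m(t)\,dt \tag{9}$$
is therefore at most $\kappa H(\theta)/(n\eta)$, where $\kappa=e^{(1+\gamma)\eta}/(1-\eta)$.

The expected number of rings is $nM\eta$. By Lemma 2, the expectation of (9) is at most $\kappa MH(1)$, whichever plans the controller selects.

The total value of the waves, integrated over times after $T$, is $\sum_me^{-\gamma(T-t_m)}/\gamma\le1/(\gamma^2\eta)$. This bounds the welfare after $T$. It also shows that
$$\sum_m\int_{t_m}^T\varphi(t-t_m)\,p(t-t_m)\,dt\ge MH(1)-\frac1{\gamma^2\eta}.$$

Now weight (8) by $Ce^{-\gamma(t-t_m)}$ and the load bound by $(1-C)e^{-\gamma(t-t_m)}$. Sum over $m$, integrate over $t$, and divide by $M/\gamma$. By (5), the efficiency is at most
$$\beta_C(k)+\epsilon+\gamma(\kappa-1)H(1)+\frac2{\gamma T}.$$
Choosing $\eta$ small, and then $M$, $n$ and $L$ large in that order, makes the excess arbitrarily small. ∎

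#### 2) Polynomial-time controllers

We use Feige's theorem [7] in the form stated in [19, Section 2]. For each fixed $\epsilon>0$, given an integer $n$ and a collection of equal-size subsets of a universe, it is NP-hard to distinguish two cases.

- YES: some $n$ of the sets partition the universe.
- NO: for all $\ell\le n$, any $\ell$ sets cover at most a fraction $1-(1-1/n)^\ell+\epsilon$ of it.

Bounded $n$ can be handled by enumeration, so assume $n$ is large. Give each of $n$ agents this collection as its actions. Use the bent rule and the values $e^{-\gamma t}$.

Suppose a polynomial-time controller guarantees $\beta_C(k)+\delta$ for some $\delta>0$. Simulate it up to a constant time $T$, and let $\ell(t)$ count the agents that have rung by time $t$. Answer YES if the covered fraction ever exceeds $1-(1-1/n)^{\ell(t)}+\epsilon$. This never happens in the NO case.

In the YES case, the mean load is at most $\ell(t)/n$. Moreover,
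$$\mathbb E\,\ell(t)/n=p(t),\qquad\mathbb E(1-1/n)^{\ell(t)}=(1-p(t)/n)^n\to e^{-p(t)}.$$
By (5), the efficiency is at most
$$\beta_C(k)+\epsilon+e^{-\gamma T}+o(1)+\Pr[\text{answer YES}].$$
For small $\epsilon$ and large $T$, we thus answer YES with probability at least $\delta/2$. Stopping after $2nT$ rings changes this probability by $o(1)$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

#### 3) A better controller for $C=1$ and $k\ge3$

The controller is a discounted, finite-step version of continuous greedy [21]. Fix $\Delta>0$, draw $t_0$ uniformly from $[0,\Delta]$, and set $t_j=t_0+j\Delta$. At time $t_j$, the controller selects a joint action $a^j$. An agent ringing in $[t_j,t_{j+1})$ takes its part of $a^j$. Before $t_0$, agents take $\varnothing$.

Let $p_j(t)$ be the probability that an agent's latest ring, as of time $t$, lies in $[t_j,t_{j+1})$. Put $c_j(t)=\prod_{l>j}(1-p_l(t))$.

Let $X_j(t)$ be the random joint action in which each agent $i$ independently plays $a_i^l$ with probability $p_l(t)$ for $l\le j$, and plays $\varnothing$ otherwise. The controller chooses $a^j$ to maximize
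$$G_j=\int_{t_j}^\infty c_j(t)e^{-\gamma(t-t_j)}\,\mathbb E_XW_{t_j}(X_j(t))\,dt .$$
These choices do not depend on the clocks. So for $t\in[t_j,t_{j+1})$, the law of $a(t)$ given the values and $t_0$ is that of $X_j(t)$.

*One step.* Write $W=W_{t_j}$, and extend it to collections of actions by adding loads. It is monotone and submodular. Consider the candidate $a^j=o$, where $o$ is optimal at $t_j$.

We obtain $X_j$ from $X_{j-1}$ by adding $o_i$, in order of $i$, for each agent that draws index $j$. By submodularity, each gain is at least the marginal value of $o_i$ given $o_1,\dots,o_{i-1}$ and the other agents' actions in $X_{j-1}$. This marginal value is independent of agent $i$'s draw. It can only decrease if agent $i$'s own action in $X_{j-1}$ is included as well. Summing over $i$ and using monotonicity gives
$$\mathbb E_XW(X_j)\ge(1-p_j)\,\mathbb E_XW(X_{j-1})+p_j\,\mathrm{OPT}_{t_j}.$$

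Now use $c_j(1-p_j)=c_{j-1}$, the fact that $c_{j-1}=1$ on $[t_{j-1},t_j)$, and Definition 1. For $j\ge1$ they give
$$\mathbb EG_j\ge\mathbb EG_{j-1}-\mathbb E\int_{t_{j-1}}^{t_j}W_t(a(t))\,dt+\Delta Q(\Delta)\,\mathbb E\,\mathrm{OPT}_{t_j},$$
where
$$Q(\Delta)=\frac1\Delta\int_{t_j}^\infty c_j(t)p_j(t)e^{-\gamma(t-t_j)}dt$$
does not depend on $j$ or $t_0$. For $j=0$, the inequality holds with only the last term on the right.

The random phase gives $\Delta\sum_j\mathbb E\,\mathrm{OPT}_{t_j}=\mathbb E\int_0^\infty\mathrm{OPT}_t\,dt$. Also $G_j\le k\,\mathrm{OPT}_{t_j}$, so $\mathbb EG_j\to0$. Summing over $j$ shows that the efficiency is at least $Q(\Delta)$ for every $n$.

*Small steps.* For $t\ge t_{j+1}$, put $q=e^{-(t-t_{j+1})}$. Then $p_j=q(1-e^{-\Delta})$. The nonzero numbers $p_l$ with $l>j$ are the lengths of the pieces of $[q,1]$ cut at $qe^\Delta,qe^{2\Delta},\dots$. Uniformly in $q$,
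$$\sum_{l>j}p_l=1-q,\qquad\sum_{l>j}p_l^2=\frac{\Delta(1-q^2)}2+O(\Delta^2),\qquad\sum_{l>j}p_l^3\le\Delta^2 .$$
Thus $c_j=e^{q-1}(1-\Delta(1-q^2)/4)+O(\Delta^2)$. The interval $[t_j,t_{j+1})$ contributes $\Delta/2+O(\Delta^2)$ to $Q$.

Let $I_\alpha=\int_0^1q^\alpha e^{q-1}dq$, so that $I_\gamma=\beta$ and $I_{\alpha+1}=1-(\alpha+1)I_\alpha$. Then
$$\begin{aligned}Q(\Delta)&=\beta+\frac\Delta4\big[2-(3+4\gamma)\beta+I_{\gamma+2}\big]+O(\Delta^2)\\&=\beta+\frac\Delta4\big[1-\gamma-(1+\gamma-\gamma^2)\beta\big]+O(\Delta^2).\end{aligned}$$

For $\gamma\le1/3$, the inequality $q^\gamma\le1-\gamma+\gamma q$ gives $\beta\le\bar\beta:=(1-\gamma)(1-1/e)+\gamma/e$. On $[0,1/3]$, the function $1-\gamma-(1+\gamma-\gamma^2)\bar\beta$ has derivative at most $-1+\frac{11}9(1-2/e)<0$. At $\gamma=1/3$ it equals $(11/e-4)/27>0$. So the last bracket is positive, and $Q(\Delta)>\beta$ for small $\Delta$. ∎

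### F. Proof of Theorem 4

Let $\mu$ be the right side of (4).

*Guarantee.* Assume $\mu<\infty$, since otherwise there is nothing to prove. For $j=x+y\ge1$,
$$\mu-yu(j)+zu(j+1)-\gamma\Phi(j)\ge1+(x+z-1)u(j+1)\ge\min\{x+z,1\}.$$
For $j=0$, we have $zu(1)\ge\min\{z,1\}$. So $(1/\mu,u/\mu)$ satisfies (2). Scaling does not change best responses, and Lemma 1 gives efficiency at least $1/\mu$.

*Tightness.* Fix $j\ge1$ and take $n>2j$. Every value is a constant weight times $e^{-\gamma t}$. There are two shared resources $r_1,r_2$ of weight one, together with the private resources described below.

First fill $r_1$, and then $r_2$, with $j$ users each. While the resource being filled has $l<j$ users, offer every idle agent a choice between it and a private resource of weight $u(l+1)$. Existing users are offered their present action.

Once both resources are full, offer idle agents only $\varnothing$. Offer each user its present action or a private resource of weight $u(j)$. For one user of each shared resource, replace the second option by the other shared resource together with a private resource of weight $u(j)-u(j+1)$.

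All nonempty options of an agent have equal utility. The walk may therefore fill the shared resources and stay there, which gives total welfare at most $2k$.

A filling stage lasts an exponential time with rate between $n-2j$ and $n$. During it, $\mathrm{OPT}_t\ge(n-2j)u(l+1)e^{-\gamma t}$. After filling, the second options give $\mathrm{OPT}_t\ge2(1+ju(j)-u(j+1))e^{-\gamma t}$. Hence
$$\liminf_{n\to\infty}\mathbb E\int_0^\infty\mathrm{OPT}_t\,dt\ge2\Phi(j)+2k\big(1+ju(j)-u(j+1)\big).$$
Since $j$ was arbitrary, this proves (4).

*Uniqueness.* For $g=w_{\rm sc}$ we have $F_j=1-(1-q)^j$. Identity (6) then shows that, for $u_k$, the expression in braces in (4) equals $1/\beta-1$ at every $j$.

Let $u$ be any optimal rule, and put $h=u-u_k$. Then $h(1)=0$ and
$$h(j+1)\ge j\,h(j)+\gamma\sum_{i\le j}h(i).$$
By induction $h\ge0$. If $h$ were positive anywhere, it would be unbounded, contradicting $u\le1$. So $u=u_k$.

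Finally, $1-u_k(2)$ is the mean of $q$ under the density on $[0,1]$ proportional to $q^\gamma e^q$. Its derivative in $\gamma$ is $\mathrm{Cov}(q,\ln q)>0$. Different lifetimes therefore have different optimal rules. ∎
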